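# Minimax Redundancy for Linear Mixed Effects Models with Unknown Covariance and Many Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Yao, Craiu and Zou (2014) justified a minimum description length criterion for linear mixed effects models by computing its redundancy to first order, with the covariance known and the number $p$ of fixed effects held fixed. We remove both restrictions and determine the optimal redundancy to within $o(1)$. We assume a Gaussian model whose covariance depends affinely and regularly on a fixed number of parameters in a compact convex set. We also assume that the restricted likelihood retains a fixed fraction of a diverging Fisher information. No further condition is placed on $p$ or on the full-rank design. Over a sufficiently wide range of signal strengths, we find the minimax excess over the code that knows the covariance and the signal strength. For $p\to\infty$ and bounded signal per coefficient, we also find the minimax redundancy itself. Both constants are modified Jeffreys integrals. An example shows that plugging in the maximum likelihood covariance can waste a length linear in the sample size.

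*Key words and phrases:* g-prior, Jeffreys prior, linear mixed effects, minimax redundancy, minimum description length, restricted likelihood.

## 1. Introduction

The minimum description length (MDL) principle compares models by how well they compress the data. The comparison is meaningful only if each model is represented by a code that wastes as little as possible. The expected waste is called the redundancy. For a regular model with $k$ parameters and $n$ observations, Rissanen (1986) showed that it is at least $(k/2)\log n$ to first order at almost every parameter.

Li, Yao, Craiu and Zou (2014) extended the mixture codes of Hansen and Yu (2001) to linear mixed effects (LME) models. Their Theorem 1 gives redundancy $(p/2)\log n\,\{1+o(1)\}$ for $n$ clusters of bounded size, when $p$ is fixed and the covariance is known. Their practical criterion, lMDL, estimates the random effects covariance by maximum likelihood (ML). They leave the theory for an estimated covariance open, and point to the range $1\le p\le n/2$ as a difficulty.

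Sharper results exist in other settings. For independent and identically distributed data in fixed dimension, Clarke and Barron (1994) expressed the minimax redundancy to within $o(1)$ by the Jeffreys integral. Lattimore and Hutter (2014) and Takeuchi and Barron (2024) treat dependent data, again in fixed dimension. Clarke and Ghosal (2010) expand the mutual information for exponential families whose dimension grows sufficiently slowly. Mourtada (2023) allows any dimension for Gaussian means with known covariance, and characterizes the redundancy up to constant factors. Liang and Barron (2004) give exactly minimax codes for ordinary regression, conditionally on initial observations. For mixed models of fixed dimension, Delattre, Lavielle and Poursat (2014) identify the logarithmic terms of the Bayesian information criterion. None of these results gives the constant term when the dependence structure is unknown and $p$ is comparable to the sample size.

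We obtain that term under conditions (C1) and (C2) of Section 3. Theorem 1 is a single formula, with matching upper and lower bounds, for the cost of not knowing the covariance and the signal strength. It covers fixed $p$, slowly growing $p$, and $p$ proportional to the sample size. Theorem 2 gives the minimax redundancy over a ball of signals when $p\to\infty$ and the signal per coefficient is bounded. For the clustered designs of Section 4, the conditions hold for every full-rank design with $p\le(1-\delta)n$, with no upper bound on cluster sizes. This answers the data compression part of the question of Li et al. We do not study selection consistency.

Section 2 describes the codes, Section 3 states the theorems, and Section 4 applies them. Section 5 concludes, and the proofs are in the Appendix.

## 2. Description Lengths for Linear Mixed Effects Models

### 2.1. Redundancy and the oracle code

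We observe $y\in\mathbb R^N$ with law
$$P_{\beta,\theta}=N(X\beta,\Sigma_\theta),\qquad \Sigma_\theta=V_0+V(\theta),\qquad \theta\in\Theta\subset\mathbb R^d,$$
where $X$ is $N\times p$ of rank $p\ge1$ and $V$ is linear. In the model of Laird and Ware (1982), $\theta=(\sigma^2,D)$ and $\Sigma_\theta$ has diagonal blocks $\sigma^2I_{n_i}+Z_iDZ_i^\top$. Crossed random effects also have the above form. Everything except $d$ and $\Theta$ may depend on an index $n\to\infty$. We write $\|\cdot\|$ and $|\cdot|_F$ for the operator and Frobenius norms.

A code is a probability density $Q$ on $\mathbb R^N$, and its redundancy is $\mathrm{KL}(P_{\beta,\theta}\|Q)$. Put
$$J_\theta=X^\top\Sigma_\theta^{-1}X,\qquad c(\beta,\theta)=\beta^\top J_\theta\beta/p,\qquad \tau(\beta,\theta)=\log\{1+c(\beta,\theta)\}.$$
Thus $c$ is the signal per coefficient. For $\eta=(\theta,\tau)$ let
$$Q_\eta=N\big(0,\ \Sigma_\theta+(e^\tau-1)XJ_\theta^{-1}X^\top\big),\qquad \lambda=e^{-\tau},\qquad\rho=1-\lambda .$$
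For $\tau\ge0$ this is the mixture under the g-prior of Zellner (1986), which is the mixture used by Li et al. Its code length is
$$\tfrac12\big\{N\log2\pi+\log\det\Sigma_\theta+p\tau+y^\top\Sigma_\theta^{-1}y-\rho\,y^\top\Sigma_\theta^{-1}XJ_\theta^{-1}X^\top\Sigma_\theta^{-1}y\big\}.$$
Taking expectations gives
$$\mathrm{KL}(P_{\beta,\theta}\|Q_{\theta,\tau})=\frac p2\big\{\tau+e^{\tau(\beta,\theta)-\tau}-1\big\}\ \ge\ \frac p2\,\tau(\beta,\theta),\tag{2.1}$$
with equality at $\tau=\tau(\beta,\theta)$. The right side is the redundancy of an oracle that knows $\theta$ and the signal strength. It is also the bound reached in the proof of Theorem 1 of Li et al., which does not count the $(\log n)/2$ that their criterion charges for transmitting $c$.

### 2.2. A code for unknown covariance

Let $H$ be the Fisher information for $\theta$ at a fixed $\theta_0\in\Theta$, and let $\mathcal T\subset[0,\infty)$ be a compact interval. Introduce the normalized coordinates and parameter set
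$$\zeta=(H^{1/2}\theta,\ \sqrt{p/2}\,\tau),\qquad \mathcal K=H^{1/2}\Theta\times\sqrt{p/2}\,\mathcal T.$$
Let $Q^u$ be the uniform mixture of the $Q_\eta$ over all $\zeta$ within a small fixed distance $r_0$ of $\mathcal K$. This is an integral of dimension $d+1$, whatever $p$ is. Proposition 1 below gives conditions under which $Q^u$ is optimal to within $O(1)$. The codes that are optimal to within $o(1)$ are constructed in the Appendix.

## 3. Theoretical Results

Given $\theta$, choose $S$ such that $S\Sigma_\theta S^\top=I$ and the last $N-p$ rows of $SX$ vanish. For $u\in\mathbb R^d$, partition
$$A=A(u)=SV(u)S^\top=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},$$
with $A_{11}$ of size $p\times p$. The Fisher information for $\theta$ is the quadratic form $|A|_F^2/2$. That of the restricted likelihood is $|A_{22}|_F^2/2$. We assume the following, for some constant $C_0$.

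**(C1)** $\Theta$ is compact and convex with nonempty interior. For all $\theta\in\Theta$, $\Sigma_\theta$ is positive definite and $\|A(u)\|\le C_0|u|$ for all $u$.

**(C2)** $\lambda_{\min}(H)\to\infty$, and at $\theta_0$ we have $|A(u)|_F\le C_0|A_{22}(u)|_F$ for all $u$.

Known covariance is the case $d=0$. There (C2) is void, $\lambda_{\min}(H)=\infty$, and empty determinants equal one.

Define symmetric $d\times d$ matrices $F,G$ and a vector $a$, all depending on $\eta$, by
$$u^\top Fu=\frac12\Big|A_{11}-\frac{\operatorname{tr}A_{11}}pI_p\Big|_F^2,\qquad u^\top Gu=\lambda|A_{12}|_F^2+\frac12|A_{22}|_F^2,\qquad a^\top u=\frac{\operatorname{tr}A_{11}}{\sqrt{2p}}.$$
They do not depend on the choice of $S$. With $g_1,\dots,g_d$ the eigenvalues of $G^{-1}F$, put
$$\mathcal J_\rho(G,F)=\det\Big(\frac G{2\pi e}\Big)^{1/2}\exp\Big\{\frac12\sum_{j=1}^d\psi_\rho(g_j)\Big\},\qquad \psi_\rho(g)=\min(g,\rho^2)+\log\{1+(g-\rho^2)_+\}.$$
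Finally, let $\kappa_p=\{p/(2e)\}^{p/2}/\Gamma(p/2)$. Stirling's formula gives $\kappa_p\sim\sqrt{p/(4\pi)}$.

**Theorem 1.** *Assume (C1) and (C2). Let $\mathcal T=\mathcal T_n\subset[0,\infty)$ be compact intervals whose lengths satisfy $\sqrt p\,|\mathcal T|\to\infty$. Then*
$$\inf_Q\ \sup_{\theta\in\Theta,\ \tau(\beta,\theta)\in\mathcal T}\Big\{\mathrm{KL}(P_{\beta,\theta}\|Q)-\frac p2\tau(\beta,\theta)\Big\}=\log\int_{\mathcal T}\int_\Theta\kappa_p\,e^{(\rho^2-1)/2}\mathcal J_\rho(G,F)\,d\theta\,d\tau+o(1).\tag{3.1}$$
*The right side equals $\frac12\log\det H+\frac12\log p+\log|\mathcal T|+O(1)$.*

To compare with Li et al., take $p$ fixed, $N=O(n)$, $J_\theta=O(n)$ and $\mathcal T=[0,2\log n]$. Theorem 1 then gives a code whose redundancy at each $(\beta,\theta)$ is at most
$$\frac{p+d}2\log n+\log\log n+O(1).$$
For $d=0$ this gives their first-order rate with every transmission cost counted. For $d>0$ it gives Rissanen's rate with the covariance unknown.

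The next result involves no oracle.

**Theorem 2.** *Assume (C1) and (C2), let $p\to\infty$, and let $\bar c=\bar c_n\ge0$ be bounded. Evaluate $\rho$ and $G$ at $\tau=\log(1+\bar c)$. Then*
$$\begin{aligned}\inf_Q\ \sup_{\theta\in\Theta,\ c(\beta,\theta)\le\bar c}\mathrm{KL}(P_{\beta,\theta}\|Q)={}&\frac p2\log(1+\bar c)+\frac{\rho^2+\log(1-\rho^2)}2\\&+\log\int_\Theta\mathcal J_\rho\Big(G+\frac{aa^\top}{1-\rho^2},\,F\Big)d\theta+o(1).\end{aligned}\tag{3.2}$$

At $\bar c=0$ we have $\psi_0(g)=\log(1+g)$, and (3.2) is the Clarke–Barron formula for $\theta$. At $d=0$ it is an expansion of the capacity of an amplitude-constrained Gaussian channel. Spherical inputs for that channel were studied by Rassouli and Clerckx (2014) and Dytso, Al, Poor and Shamai (2018). Our contribution in Theorem 2 concerns $d>0$.

One might expect (3.1) to be the Clarke–Barron formula for the family $\{Q_\eta\}$, whose information determinant is $(p/2)\det(G+F)$. As $p\to\infty$, the integrand in (3.1) is in fact larger, asymptotically by the factor
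$$\exp\Big[\frac{\rho^2}2+\frac12\sum_j\{\psi_\rho(g_j)-\log(1+g_j)\}\Big].$$
The sum is positive when $\rho>0$ and $F\neq0$. The proof shows why. Under the g-prior, the fitted values carry information about $\theta$, which is blurred by the fluctuations of certain quadratic forms in $\beta$. The priors that attain the lower bound damp those fluctuations, and $\psi_\rho$ records the best amount of damping.

**Proposition 1.** *Under the assumptions of Theorem 1, if $p=O(\lambda_{\min}(H))$ and $r_0$ is small enough, then $Q^u$ attains (3.1) to within $O(1)$.*

## 4. Application to Clustered Designs

Consider $n$ clusters with a fixed number $q$ of random effects and unstructured $D$, so that $d=1+q(q+1)/2$.

**Proposition 2.** *Let $\Theta$ be compact and convex with nonempty interior, with $\sigma^2>0$ and $D\succ0$ on $\Theta$. Suppose that $n_i>q$, $Z_i^\top Z_i\succeq\delta I$ and $p\le(1-\delta)n$, for a fixed $\delta>0$. Then (C1) and (C2) hold for every full-rank $X$, with $\lambda_{\min}(H)\asymp n$ and $\det H\asymp Nn^{d-1}$. If $\max_i\|Z_i\|$ is bounded, $\Theta$ may also contain singular $D\succeq 0$.*

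For these designs the value (3.1) is
$$\frac12\log N+\frac{q(q+1)}4\log n+\frac12\log p+\log|\mathcal T|+O(1),$$
and $Q^u$ attains it to within $O(1)$.

As an example, take a random intercept and $n_i=2$. The within-cluster and between-cluster subspaces each have dimension $n$, with variances $\theta_1=\sigma^2$ and $\theta_2=\sigma^2+2D$. Let $X$ span $n/4$ dimensions of each. With $s_j=u_j/\theta_j$,
$$u^\top Gu=\frac{3n}8(s_1^2+s_2^2),\qquad u^\top Fu=\frac n{16}(s_1-s_2)^2,\qquad \mathcal J_\rho(G,F)=\frac{3n\,e^{\psi_\rho(1/3)/2}}{16\pi e\,\theta_1\theta_2}.$$
So the correction involving $\psi_\rho$ does not vanish as $n\to\infty$.

In the same model, the ML plug-in can fail. The cause is the bias found by Neyman and Scott (1948).

**Proposition 3.** *In this random intercept model, let $X$ span $p=n/2$ dimensions of the within-cluster subspace, and hold $\theta$ and $c=c(\beta,\theta)$ fixed. The expected length of lMDL, with its normalizing constants restored, exceeds the entropy of $P_{\beta,\theta}$ by at least*
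$$\frac p2\log(1+c)+\frac n4\log\frac{32}{27}-o(n).$$

For a fixed interval $\mathcal T$ containing $\log(1+c)$, the redundancy of $Q^u$ is at most $(p/2)\log(1+c)+O(\log n)$. Thus lMDL is not optimal even to first order throughout the range $p\le n/2$.

## 5. Conclusion

Under (C1) and (C2), the cost of an unknown covariance and signal strength has an explicit value to within $o(1)$, even when the fixed effects use a positive fraction of the degrees of freedom. The results require Gaussian data and a fixed number of covariance parameters, and give no rate for the remainder. Growing $d$, and singular $D$ combined with unbounded cluster sizes, are not covered by Proposition 2.

## Appendix: Derivations and Proofs

It suffices to prove each limit along a further subsequence of any given subsequence. We therefore assume that either $p\to\infty$ or $p$ is constant. The letter $C$ denotes constants that depend only on $d,\Theta,C_0$, the bounds in the statement being proved, and $p$ when it is constant. Further dependence is shown by a subscript.

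For symmetric matrices put $\langle E,E'\rangle=\operatorname{tr}(EE')/2$ and $w(E)=(x^\top Ex-\operatorname{tr}E)/2$. If $x$ is standard normal, then $\operatorname{Cov}\{w(E),w(E')\}=\langle E,E'\rangle$. Finitely many such forms, with vanishing operator norms and convergent covariances, are jointly asymptotically normal. To see this, diagonalize a linear combination and apply Lyapunov's theorem.

We also use the inequality $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ and the joint lower semicontinuity of KL under weak convergence (Dupuis and Ellis (1997, Lemma 1.4.3)). The latter implies lower semicontinuity of mutual information. The $N(0,v)$ density is written $\phi_v$.

### A.1. Derivation of the local problem

By (C1), $\Sigma_{\theta'}\preceq C\Sigma_\theta$ for all $\theta,\theta'\in\Theta$. The same then holds for the covariances of the residual contrasts. With (C2), this gives, uniformly on $\Theta$,
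$$u^\top Hu/C\le|A_{22}(u)|_F^2\le|A(u)|_F^2\le Cu^\top Hu.\tag{A.1}$$

**Local coordinates.** Fix a base point $\eta=(\theta,\tau)$ and put $x=(x_1,x_2)=\operatorname{diag}(\sqrt\lambda I_p,I)Sy$. This vector is standard normal under $Q_\eta$. For $h=(h_\theta,h_\tau)$ let
$$u=H^{-1/2}h_\theta,\qquad t=\sqrt{2/p}\,h_\tau,\qquad Q_h=Q_{(\theta+u,\tau+t)}.$$
With $A_*=A_{11}-A_{12}(I+A_{22})^{-1}A_{21}$, we have $I+A=\Psi_0\Psi_0^\top$, where
$$\Psi_0=\begin{pmatrix}(I+A_*)^{1/2}&A_{12}(I+A_{22})^{-1/2}\\0&(I+A_{22})^{1/2}\end{pmatrix}.$$
So $\Psi_0^{-1}S$ is a valid choice of $S$ at $\theta+u$. Let $x^h$ be the corresponding standardized vector, which is standard normal under $Q_h$. Then $x=\Psi x^h$, where $\Psi$ is $\Psi_0$ with its $(1,1)$ block multiplied by $e^{t/2}$ and its $(1,2)$ block by $\sqrt\lambda$. The covariance of $x$ under $Q_h$ and its linear term in $h$ are
$$\Omega(h)=\begin{pmatrix}e^t(I+A_*)+\lambda A_{12}(I+A_{22})^{-1}A_{21}&\sqrt\lambda A_{12}\\\sqrt\lambda A_{21}&I+A_{22}\end{pmatrix},\qquad B(h)=\begin{pmatrix}A_{11}+tI&\sqrt\lambda A_{12}\\\sqrt\lambda A_{21}&A_{22}\end{pmatrix}.$$

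Let $r_n=\min\{p,\lambda_{\min}(H)\}^{1/2}/C$ with $C$ large. On the complex polydisc of radius $r_n$, the function $\Omega$ is holomorphic, $\|\Omega-I\|\le1/4$, and $|\Omega-I|_F\le C|h|$. Cauchy's estimates give
$$M(h):=I-\Omega(h)^{-1}=B(h)+\sum_{|\alpha|\ge2}h^\alpha M_\alpha,\qquad |M_\alpha|_F\le Cr_n^{1-|\alpha|},\quad\|M_\alpha\|\le r_n^{-|\alpha|}.\tag{A.2}$$
The coefficients of $\Omega-I$ obey the same bounds. We fix $r_0>0$ with $r_0\le r_n/2$ for all large $n$. The likelihood ratio is
$$\log(Q_h/Q_0)=w(M(h))+\tfrac12\{\operatorname{tr}M(h)+\log\det(I-M(h))\}.\tag{A.3}$$
The last term has modulus at most $|M|_F^2/2$ when $\|M\|\le1/2$. If $p\to\infty$, it equals $-\langle B(h),B(h)\rangle/2+o(1)$, uniformly on bounded complex sets.

We treat the two theorems together. In Theorem 1 put $k=d+1$. In Theorem 2 put $k=d$, fix $\tau=\log(1+\bar c)$ and $h_\tau=0$, and let $\mathcal K=H^{1/2}\Theta$. By the change of variables to $\zeta$, write the right side of (3.1), or that of (3.2) less its first term, as
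$$\log\int_{\mathcal K}e^{\gamma_n(\zeta)}\,d\zeta+o(1).$$
By (A.1), $|\gamma_n|\le C$. This proves the last sentence of Theorem 1.

**The Gaussian limit.** Suppose $p\to\infty$, and take any sequence of base points. Split $B(h)$ into three orthogonal parts: a multiple of $E_0=\sqrt{2/p}\operatorname{diag}(I_p,0)$, a traceless part in the $(1,1)$ block, and a part with zero $(1,1)$ block. Pass to a subsequence along which $\rho$, the coefficients of $E_0$, and the Gram matrices of the other two parts converge. Diagonalize each Gram matrix and discard the directions whose eigenvalues tend to zero.

This gives orthonormal matrices $E_0,\dots,E_{m-1}$, with $m\le2d+1$ and $\|E_i\|\to0$. Of these, $E_1,\dots,E_r$ belong to the second part and the later ones to the third. It also gives a fixed matrix $\bar\Lambda$, with last column $(1,0,\dots,0)^\top$, such that
$$\Big|B(h)-\sum_i(\bar\Lambda h)_iE_i\Big|_F\to0.\tag{A.4}$$
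Put $W=(w(E_i))_i$. Let $\Lambda$ consist of the first $k$ columns of $\bar\Lambda$. By (A.1), $I/C\preceq\Lambda^\top\Lambda\preceq CI$. Let the columns of $\Pi$ be an orthonormal basis of the orthogonal complement of the range of $\Lambda$. With $\rho$ now denoting the limit, define
$$\mathcal V=\{\operatorname{diag}(1-\rho^2,v_1,I):\ v_1\succeq(1-\rho^2)I_r\},$$
$$\Phi(v)=\tfrac12\big\{\log\det(\Lambda^\top\Lambda/2\pi e)+\log\det(\Pi^\top v\Pi)+\operatorname{tr}(I-v)\big\}.$$
For nonsingular $v$ we have the standard identity
$$\det(\Lambda^\top\Lambda)\det(\Pi^\top v\Pi)=\det v\,\det(\Lambda^\top v^{-1}\Lambda).\tag{A.5}$$

**Lemma 1.** *The maximum of $\Phi$ on $\mathcal V$ is $\gamma$, the limit of $\gamma_n$ at the base points. It is attained at some $v^*\preceq I$, and*
$$\operatorname{tr}\{(\Pi^\top v^*\Pi)^{-1}\Pi^\top v\Pi\}\le m-k+\operatorname{tr}(v-v^*)\qquad\text{for all }v\in\mathcal V.\tag{A.6}$$

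*Proof.* Write $F,G,a$ for their limits in normalized coordinates. The first $d$ columns of $\Lambda$ have row blocks $a^\top,\Lambda_1,\Lambda_2$, with $\Lambda_1^\top\Lambda_1=F$ and $\Lambda_2^\top\Lambda_2=G$. Put $G'=G$ in Theorem 1 and $G'=G+aa^\top/(1-\rho^2)$ in Theorem 2. Let $\Xi=\Lambda_1G'^{-1}\Lambda_1^\top$.

By Schur complements, (A.5) equals $\det G'\det(v_1+\Xi)$ in Theorem 1, and $1-\rho^2$ times this expression in Theorem 2. The first formula extends to singular $v$ by continuity.

Let $g_j$ and $y_j$ be the ordered eigenvalues of $\Xi$ and $v_1+\Xi$. The nonzero $g_j$ are those of $G'^{-1}F$, and $y_j\ge1-\rho^2+g_j$. Hence
$$\log\det(v_1+\Xi)+\operatorname{tr}(I-v_1)=\sum_j(\log y_j-y_j+1+g_j)\le\sum_j\psi_\rho(g_j).$$
Equality holds when $v_1$ has eigenvalues $1-\min(g_j,\rho^2)$ in the eigenbasis of $\Xi$. Since $\kappa_p\sqrt{2/p}\to(2\pi)^{-1/2}$, the maximum is $\gamma$. Inequality (A.6) says that the derivative of $\Phi$ at $v^*$ in the direction $v-v^*$ is nonpositive. ∎

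The next lemma holds for every $p$.

**Lemma 2.** *There is an estimator $\hat\zeta$ such that $\mathbb E_P|\hat\zeta-\zeta|\le C\{1+\mathrm{KL}(P\|Q_\eta)\}$ for every law $P$ and every $\eta$ with coordinates $\zeta\in\mathcal K$.*

*Proof.* Two centered Gaussian laws whose covariance ratio has eigenvalues $e^{l_i}$ have Hellinger affinity $\prod_i\cosh(l_i/2)^{-1/2}$. Passing to marginals cannot decrease the affinity. Given two points of $\mathcal K$, take the one with smaller $\tau$ as the base point.

By (A.1), the $x_2$ marginals have affinity at most $e^{-|h_\theta|^2/C}$. For the $x_1$ marginals, $\Omega_{11}\succeq e^t(I+A_*)$ and $|\log\det(I+A_*)|\le C\sqrt p\,|h_\theta|$. So the mean of the $l_i$ is at least $(\sqrt2h_\tau-C|h_\theta|)/\sqrt p$. The function $\log\cosh$ is convex, and $p\log\cosh(z/\sqrt p)\ge\log\cosh z$. This affinity is therefore at most $\cosh\{(\sqrt2h_\tau-C|h_\theta|)_+/2\}^{-1/2}$. Together these bounds show that $Q_0$ and $Q_h$ have affinity at most $Ce^{-|h|/C}$.

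Let $\hat\zeta$ maximize the likelihood over a maximal $r_0$-separated subset of $\mathcal K$. Under one net point, the probability of selecting another is at most their affinity. Summing gives $\mathbb E_{Q_\eta}e^{|\hat\zeta-\zeta|/C}\le C$ at net points. For $|h|\le r_0$,
$$\mathbb E_{Q_0}(Q_h/Q_0)^2=\det\{I-(\Omega(h)-I)^2\}^{-1/2}\le C.$$
By Cauchy–Schwarz, the exponential moment bound extends to all of $\mathcal K$, with a larger $C$. The variational inequality for KL finishes the proof. ∎

### A.2. Proofs of the main results

Call $P=P_{\beta,\theta}$ *admissible* if it occurs in the supremum of the theorem. Its *label* $\eta=(\theta,\tau)$ has $\tau=\tau(\beta,\theta)$ in Theorem 1 and $\tau=\log(1+\bar c)$ in Theorem 2. By (2.1), the *excess* of a code $Q$ at $P$ is
$$\mathrm{KL}(P\|Q)-\frac{p\tau}2=\mathbb E_P\log\frac{Q_\eta}Q+s,\qquad s=\frac p2\{e^{\tau(\beta,\theta)-\tau}-1\}=\frac\partial{\partial\tau}\mathbb E_P\log Q_\eta\le0.\tag{A.7}$$

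Tile $\mathbb R^k$ by cubes $\mathcal C$ of a large fixed side $L$. In each cube that meets $\mathcal K$, choose a base point in $\mathcal K$, and let $\gamma_n(\mathcal C)$ be the value of $\gamma_n$ there. Let $R(\mathcal C)$ be the minimax excess over admissible laws with label in $\mathcal C$.

If $p\to\infty$, call every cube *regular*. If $p$ is constant, call a cube regular when its base point has $\tau\ge|\mathcal T|^{1/2}$. On regular cubes the oscillation of $\gamma_n$ tends to zero uniformly, because $\|\Psi_0-I\|$ and the oscillation of $\lambda$ do.

The inradius of the convex set $\mathcal K$ diverges. Choose $b_n\to\infty$ of smaller order than the inradius, and also $o(\sqrt p)$ if $p\to\infty$. Call a cube *inner* if its $2b_n$-neighborhood lies in $\mathcal K$. The regular inner cubes have total volume $(1+o(1))\operatorname{vol}\mathcal K$, and so do the cubes that meet $\mathcal K$. When $k=0$ there is one cube, which is a point.

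We prove the next two lemmas along an arbitrary sequence of cubes, translated so that the base point is the origin. We may assume that the translated cubes converge.

**Lemma 3.** *There is $\varepsilon_L\to0$ such that, for each $L$ and all large $n$, every regular cube satisfies $R(\mathcal C)\le k\log L+\gamma_n(\mathcal C)+\varepsilon_L$. The other cubes satisfy $R(\mathcal C)\le C_L$.*

*Proof.* Steps 1–3 treat $p\to\infty$. Put $\varepsilon=L^{-1/2}$. We use a code $(1-\varepsilon)Q^m+\varepsilon Q^a$. The use of a small mixture of tilts outside the model to handle atypical cases follows Takeuchi and Barron (2024).

*Step 1: the auxiliary code.* Let $\Delta_0=\operatorname{diag}(\lambda I_p,I)$. Form a list $U_1,U_2,\dots$ containing the matrices $K_1E_i$, with $K_1$ chosen below. The list also contains the following, each rescaled to Frobenius norm $1/2$ unless it is zero:

- the symmetric parts of $E_iE_j$ and $E_i\Delta_0E_j$;
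- the differences in (A.4), for $h$ a coordinate vector;
- the matrices $M_\alpha$ with $|\alpha|\ge2$.

Before rescaling, each of these has Frobenius norm tending to zero. For large $n$, every $\|U_l\|$ is at most $1/2$. Choose probabilities $\pi_l$ with $\log(1/\pi_l)\le C|\alpha|$ for $M_\alpha$ and $\log(1/\pi_l)\le C$ for the others. In the coordinates $x$, let
$$Q^a=\sum_l\sum_\pm\frac{\pi_l}2N\big(0,(I\pm U_l)^{-1}\big).$$

For admissible $P$, put $K=\sup_l\{|\mathbb E_Pw(U_l)|+\log\pi_l\}_+$. Keeping a single term of $Q^a$ and computing as in (A.3) gives
$$\mathbb E_P\log(Q^a/Q_0)\ge K-C(1+K_1^2).$$
Also $|\mathbb E_PW_i|\le(K+C)/K_1$. By (A.2)–(A.4), uniformly on bounded subsets of $\mathbb C^{d+1}$,
$$e(h'):=\mathbb E_P\log(Q_{h'}/Q_0)=(\bar\Lambda h')^\top\mathbb E_PW-\tfrac12h'^\top\bar\Lambda^\top\bar\Lambda h'+o(1)(1+K).\tag{A.8}$$
Let $h$ be the label of $P$, and take $K_1$ to be a large multiple of $L$. Then $e(h)\le K/2+C_L$, so the excess is at most $C_L-K/2$. This proves the bound whenever $K$ exceeds a constant depending only on $L$. From now on assume $K\le C_L$.

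*Step 2: moments of $W$.* Under $P$ we have $x\sim N(\mu,\Delta)$, where $\mu$ vanishes outside the first block and $\|\Delta-\Delta_0\|\to0$. Thus
$$\operatorname{Cov}(W_i,W_j)=\tfrac12\operatorname{tr}(E_i\Delta E_j\Delta)+\mu^\top E_i\Delta E_j\mu .$$
Since $E_i^2$ is on the list, $|E_i\mu|^2\le\mathbb E_Px^\top E_i^2x=2+o(1)$. So replacing $\Delta$ by $\Delta_0$ costs $o(1)$. Since the symmetric part of $E_i\Delta_0E_j$ is on the list,
$$\mu^\top E_i\Delta_0E_j\mu=\operatorname{tr}\{E_i\Delta_0E_j(I-\Delta_0)\}+o(1).$$
The covariance is therefore $\langle E_i,E_j\rangle-\frac12\operatorname{tr}\{E_i(I-\Delta_0)E_j(I-\Delta_0)\}+o(1)$. That is,
$$\operatorname{Cov}_P(W)\to\operatorname{diag}\{(1-\rho^2)I_{r+1},I\}.\tag{A.9}$$

Let $\xi=W-\Lambda h$. Outside the $(1,1)$ block, $\mathbb E_Pxx^\top$ agrees with $\Omega(h)$. Hence $\mathbb E_P\xi_i\to0$ for $i>r$. Cauchy's formula allows us to differentiate (A.8) in $h'_\tau$. Comparing the result with (A.7) gives
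$$\mathbb E_P\xi_0=\sqrt{2/p}\,s+o(1).\tag{A.10}$$

*Step 3: the main code.* Let $\hat h=(\Lambda^\top\Lambda)^{-1}\Lambda^\top W$. Let $q_{\mathcal C}$ be the density on $\mathbb R^k$ proportional to $\exp\{-\varepsilon\operatorname{dist}(\cdot,\mathcal C)\}$, where $\mathcal C$ is the limiting cube. Its normalizer is $L^k\{1+O(\varepsilon)\}$. Define a density on $\mathbb R^m$ and a code by
$$q(W)=\det(\Lambda^\top\Lambda)^{-1/2}\,q_{\mathcal C}(\hat h)\,\phi_{(1+\varepsilon)\Pi^\top v^*\Pi}(\Pi^\top W),\qquad Q^m\propto Q_0\min\{q(W)/\phi_I(W),K_2\}.$$
By the central limit theorem under $Q_0$, the normalizer of $Q^m$ is at most $1+o(1)$.

We have $|\log(q/\phi_I)|\le C_L(1+|W|^2)$. The fourth moments of $W$ under $P$ are bounded, since the $W_i$ are Gaussian quadratic polynomials with bounded second moments. So for $K_2$ large, the truncation costs at most $\varepsilon$ in expectation. By (A.8),
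$$\mathbb E_P\log(Q_h/Q^m)\le\mathbb E_P\log\{\phi_I(\xi)/q(W)\}+\varepsilon+o(1).$$
The right side is bounded above.

Take any sequence of the laws $P$ under consideration. Along a subsequence where $s\to-\infty$, the required bound follows from (A.7). Along a subsequence where $s$ is bounded, (A.9) and (A.10) show that every limit $v$ of $\mathbb E_P\xi\xi^\top$ lies in $\mathcal V$. Note that $\Pi^\top W=\Pi^\top\xi$ and $|\hat h-h|\le C|\xi|$. Hence
$$\begin{aligned}\limsup\mathbb E_P\log\frac{\phi_I(\xi)}{q(W)}\le{}&k\log L+C\varepsilon(1+\sqrt{\operatorname{tr}v})+\tfrac12\log\det(\Lambda^\top\Lambda/2\pi)+\tfrac12\log\det(\Pi^\top v^*\Pi)\\&-\frac{\operatorname{tr}v}2+\frac{\operatorname{tr}\{(\Pi^\top v^*\Pi)^{-1}\Pi^\top v\Pi\}}{2(1+\varepsilon)}\\\le{}&k\log L+\gamma+C\varepsilon(1+\sqrt{\operatorname{tr}v})-\frac\varepsilon4\operatorname{tr}v,\end{aligned}$$
by (A.6). This is at most $k\log L+\gamma+C\varepsilon$, with $C$ independent of $L$.

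*Step 4: constant $p$.* This case arises only in Theorem 1, so $s=0$. The matrix $\mathbb E_Pxx^\top-\Omega(h)$ is supported on the $(1,1)$ block and has Frobenius norm at most $C_L$. The code $Q_0$ therefore has excess at most $C_L$ on any cube.

On regular cubes, $\lambda\to0$ and $|A_{11}|_F+|A_{12}|_F\to0$. With $G$ in normalized coordinates, this gives
$$\gamma_n=\log(\kappa_p\sqrt{2/p})+\tfrac12\log\det(G/2\pi e)+o(1).$$
It also shows that $\Omega(h)$ is within $o(1)$ of $\operatorname{diag}(e^tI_p,I+A_{22})$ in Frobenius norm. Replacing $Q_h$ by this product law changes $\mathbb E_P\log Q_h$ by $o(1)$. We code the two blocks separately.

The vector $x_2$ is exactly $N(0,I+A_{22})$ under $P$. Apply Step 3 with the first block deleted, so that $v=v^*=I$. The cost is at most $d\log L+\frac12\log\det(G/2\pi e)+C\varepsilon$.

For $x_1$, the parameter $t$ ranges over an interval of length $\ell=L\sqrt{2/p}$. Mix $N(0,e^{t'}I_p)$ uniformly over the $\sqrt L$-neighborhood of that interval. Let $f_p$ be the density of $\log(\chi^2_p/p)$, so that $f_p(0)=\kappa_p$. Under $P$, $|x_1|^2/p-e^t\to0$ in $L^2$, and the log likelihood ratio has modulus at most $C_L(1+|x_1|^2)$. The limiting cost is thus at most
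$$\log\{\kappa_p(\ell+2\sqrt L)\}-\log\int_{-\sqrt L}^{\sqrt L}f_p .$$
Adding the two costs proves the lemma. ∎

For a prior on $(\eta,\beta)$, let $\bar P_\eta$ be the conditional law of $y$ given $\eta$.

**Lemma 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For each $L$ and all large $n$, every regular inner cube carries a prior under which $\eta$ is uniform on the cube, $P_{\beta,\theta}$ is admissible, $\mathbb E\,\mathrm{KL}(\bar P_\eta\|Q_\eta)\le C_\varepsilon$, and*
$$I(\eta;y)-\mathbb E\,\mathrm{KL}(\bar P_\eta\|Q_\eta)\ge k\log L+\gamma_n(\mathcal C)-\varepsilon .$$
*In the setting of Theorem 2, the prior has $c(\beta,\theta)=\bar c$.*

*Proof.* At the point with local coordinates $h$, parametrize $\beta$ by letting the first block of $\Psi_0^{-1}SX\beta$ equal $(e^{\tau+t}-1)^{1/2}z$, with $z\in\mathbb R^p$. Then
$$x_1^h=\sqrt{\rho_h}\,z+\sqrt{1-\rho_h}\,\epsilon,\qquad\rho_h=1-e^{-\tau-t},$$
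where $\epsilon$ and $x_2^h$ are independent standard normal vectors, independent of $z$. A standard normal $z$ yields $Q_h$. We modify the law of $z$.

*Step 1: Theorem 1 with $p\to\infty$.* Let $\omega=(\omega_0,\dots,\omega_r)$ be the forms $w(E_0),\dots,w(E_r)$ evaluated at $(z,0)$. Write the leading $(r+1)\times(r+1)$ block of $v^*$ as $(1-\rho^2)I+\rho^2\Upsilon_*$, where $0\preceq\Upsilon_*\preceq I$ and the row of $\Upsilon_*$ with index $0$ vanishes. For small $\delta>0$ put
$$\Upsilon=(1-\delta)\Upsilon_*+\delta I,\qquad v_\delta=\operatorname{diag}\{(1-\rho^2)I+\rho^2\Upsilon,\ I\},\qquad f=\phi_\Upsilon/\phi_I\le\delta^{-(r+1)/2}.$$
Give $z$ the density proportional to $f(\omega)1\{|\omega_0|\le b_n\}$ relative to the standard normal law. The normalizer tends to one, so $\bar P_\eta/Q_\eta\le2\delta^{-(d+1)/2}$. Moreover
$$e^{\tau(\beta,\theta+u)-\tau-t}=1+\rho_h\sqrt{2/p}\,\omega_0 .$$
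The true signal strength is therefore within $2b_n$ of $\tau+t$ in normalized coordinates. Since the cube is inner, the law is admissible.

We next find the limiting experiment. All limits below are uniform in $h$. Let $W^h$ be $W$ evaluated at $x^h$. Since $\|\Psi-I\|\to0$, the difference $W_i-W_i^h$ has variance tending to zero under $Q_h$. Its mean is $\langle E_i,\Omega(h)-I\rangle=(\Lambda h)_i+o(1)$. For standard normal $z$, the pair $(\omega,W^h)$ is asymptotically normal, with standard marginals and $\operatorname{Cov}(\omega_i,W^h_j)\to\rho\,1\{i=j\}$. The tilt $f$ is bounded and continuous. So under our prior, $(h,W)$ converges in law to the experiment
$$h\text{ uniform on }\mathcal C,\qquad W=\Lambda h+N(0,v_\delta).$$
In this experiment the generalized least squares estimator equals $h$ plus independent noise, so its entropy is at least $k\log L$. Lower semicontinuity gives
$$\liminf I(\eta;y)\ge k\log L+\tfrac12\log\det(\Lambda^\top v_\delta^{-1}\Lambda/2\pi e).\tag{A.11}$$

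To compute the divergence, return to standard normal $z$. Then $\bar P_\eta/Q_\eta=\mathbb E\{f(\omega)\mid x^h\}+o_{L^2}(1)$. Let $Y=(W_0^h,\dots,W_r^h)$, and let $\bar f(Y)$ be the mean of $f$ under $N(\rho Y,(1-\rho^2)I)$. Let $z'$ be a conditionally independent copy of $z$ given $x^h$, with forms $\omega'$. Then
$$\mathbb E\big[\mathbb E\{f(\omega)\mid x^h\}-\bar f(Y)\big]^2=\mathbb Ef(\omega)f(\omega')-2\mathbb Ef(\omega)\bar f(Y)+\mathbb E\bar f(Y)^2 .$$
The triple $(\omega,\omega',Y)$ is asymptotically normal, with $\operatorname{Cov}(\omega,\omega')\to\rho^2I$. In the limit, $\omega$ and $\omega'$ are conditionally independent given $Y$, so the right side tends to zero. Now $\bar f$ is the ratio $\phi_{v_\delta}/\phi_I$, and all the ratios are bounded. Therefore
$$\mathrm{KL}(\bar P_\eta\|Q_\eta)\to\tfrac12\{\operatorname{tr}(v_\delta-I)-\log\det v_\delta\}.\tag{A.12}$$

By (A.5), the right side of (A.11) minus that of (A.12) is $k\log L+\Phi(v_\delta)$. Since $v^*\preceq v_\delta\preceq v^*+\delta I$, we have $\Phi(v_\delta)\ge\gamma-m\delta/2$. A choice of $\delta$ depending only on $\varepsilon$ and $d$ completes this case.

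*Step 2: Theorem 2.* Take the same law of $z$, for which (A.11) and (A.12) still hold. Replace $z$ by $\tilde z=\sqrt p\,z/|z|$, so that the signal is exactly $\bar c$. Call the resulting conditional law $\tilde P_\eta$. Since $|\tilde z-z|\le\sqrt2|\omega_0|$, joint convexity gives
$$\mathrm{KL}(\tilde P_\eta\|\bar P_\eta)\le\bar c\,\mathbb E\omega_0^2\le C\delta$$
for large $n$. By Pinsker's inequality, the total variation distance is at most $C\sqrt\delta$. The function $\log\max(\bar P_\eta/Q_\eta,\delta)$ has oscillation at most $C\log(1/\delta)$. Its mean under $\bar P_\eta$ is at most $\mathrm{KL}(\bar P_\eta\|Q_\eta)+\delta$. Hence
$$\mathrm{KL}(\tilde P_\eta\|Q_\eta)\le\mathrm{KL}(\bar P_\eta\|Q_\eta)+C\sqrt\delta\log(1/\delta).$$

Here $I/C\preceq v^*\preceq I$, because $\bar c$ is bounded. Let $\delta\to0$ sufficiently slowly with $n$. Under the new prior, $(h,W)$ converges to the Gaussian experiment with covariance $v^*$. So (A.11) holds with $v^*$, and (A.12) holds with $v^*$ as an upper bound on the limit superior. Their difference is $k\log L+\gamma$.

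*Step 3: constant $p$.* Give $z$ a uniform direction, and let $\nu=\log(|z|^2/p)$ be independent of it and uniform on $[-\delta,\delta]$. The resulting laws are admissible on inner cubes. By data processing,
$$\mathrm{KL}(\bar P_\eta\|Q_\eta)\le-\log(2\delta)-\mathbb E\log f_p(\nu).$$
Since $\lambda\to0$, we have $\log(|x_1|^2/p)=t+\nu+o_P(1)$. The forms $W$ built from $x_2$ alone converge to a Gaussian shift in $h_\theta$ with information $G$, independently of $\nu$. As in (A.11),
$$\liminf I(\eta;y)\ge d\log L+\tfrac12\log\det(G/2\pi e)+\log(L\sqrt{2/p})-\log(2\delta).$$
Subtract, and choose $\delta$ so small that $\mathbb E\log f_p(\nu)>\log\kappa_p-\varepsilon/2$. ∎

**Proof of Theorems 1 and 2.** For the upper bound, mix nearly optimal codes for the cubes, with weights proportional to $e^{R(\mathcal C)}$. The minimax excess is then at most $\log\sum_{\mathcal C}e^{R(\mathcal C)}$. By Lemma 3, this is at most $\log\int_{\mathcal K}e^{\gamma_n}+\varepsilon_L+o(1)$. Now let $L\to\infty$.

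For the lower bound, choose a regular inner cube with probability proportional to $e^{\gamma_n(\mathcal C)}$, and draw $(\eta,\beta)$ as in Lemma 4. By (2.1), the average excess of any code $Q$ is at least
$$\mathbb E\log(Q_\eta/Q)\ge I(\eta;y)-\mathbb E\,\mathrm{KL}(\bar P_\eta\|Q_\eta).$$
Write Ent for Shannon entropy. Then $I(\eta;y)=\operatorname{Ent}(\mathcal C)-\operatorname{Ent}(\mathcal C\mid y)+I(\eta;y\mid\mathcal C)$. By Lemma 4, the average excess is at least
$$\log\sum_{\mathcal C}L^ke^{\gamma_n(\mathcal C)}-\varepsilon-\operatorname{Ent}(\mathcal C\mid y)=\log\int_{\mathcal K}e^{\gamma_n}-\varepsilon-\operatorname{Ent}(\mathcal C\mid y)+o(1).$$

By Lemmas 2 and 4, $\mathbb E|\hat\zeta-\zeta|\le C_\varepsilon$. Let $\mathcal D\in\mathbb Z^k$ be the difference between the indices of the cubes containing $\hat\zeta$ and $\zeta$. It vanishes unless $|\hat\zeta-\zeta|>\sqrt L$ or $\zeta$ is within $\sqrt L$ of a face of its cube. Also $|\mathcal D|\le C(1+|\hat\zeta-\zeta|/L)$. Hence $\mathbb E|\mathcal D|\le C_\varepsilon/\sqrt L$.

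Comparison with geometric distributions shows that $\operatorname{Ent}(\mathcal D)\to0$ as $\mathbb E|\mathcal D|\to0$. Since $\operatorname{Ent}(\mathcal C\mid y)\le\operatorname{Ent}(\mathcal D)$, the result follows on letting $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. ∎

**Proof of Proposition 1.** Take the label of $P$ as base point, and let $e(h)=\mathbb E_P\log(Q_h/Q_0)$. Restrict the mixture to $|h|\le r_0$ and apply Jensen's inequality. The excess is at most $\log\operatorname{vol}\mathcal K+C$ minus the average of $\{e(h)+e(-h)\}/2$ over that ball.

Here $\mathbb E_Pxx^\top-I=\mu\mu^\top-\rho\operatorname{diag}(I_p,0)$ with $|\mu|^2=\rho p$. This matrix has nuclear norm at most $2p$. By (A.2), $\|M(h)+M(-h)\|\le C/r_n^2\le C/p$. Hence (A.3) gives $e(h)+e(-h)\ge-C$. Finally, the value (3.1) is $\log\operatorname{vol}\mathcal K+O(1)$. ∎

**Proof of Proposition 2.** Write $u=(u_\sigma,U)$, so that $V(u)$ has blocks $V_i=u_\sigma I+Z_iUZ_i^\top$. Under either hypothesis on $D$, we have $\pm V(u)\preceq C|u|\Sigma_\theta$, which gives (C1). The matrix $A$ has the eigenvalue $u_\sigma/\sigma^2$ with multiplicity at least $N-nq\ge N/(q+1)\ge n$. So $|A|_F^2\le C(Nu_\sigma^2+n\|U\|^2)$. Eigenvalue interlacing gives
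$$|A_{22}|_F^2\ge(N-nq-p)u_\sigma^2/\sigma^4\ge Nu_\sigma^2/C .$$

Let $e$ be a unit eigenvector of $U$ with eigenvalue $\pm\|U\|$, and put $z_i=Z_i(Z_i^\top Z_i)^{-1}e$. Then
$$\pm z_i^\top V_iz_i\ge\|U\|-|u_\sigma|/\delta,\qquad z_i^\top(\sigma^2I+Z_iDZ_i^\top)z_i\le C.$$
If the first bound is positive, $\pm A$ has $n$ eigenvalues that are at least $(\|U\|-|u_\sigma|/\delta)/C$. Interlacing gives $|A_{22}|_F^2\ge(n-p)(\|U\|-|u_\sigma|/\delta)_+^2/C$. Therefore $|A_{22}|_F^2\asymp|A|_F^2\asymp Nu_\sigma^2+n\|U\|^2$, which proves all the claims. ∎

**Proof of Proposition 3.** In orthonormal coordinates, split $y$ into its fitted part $y_f\in\mathbb R^{n/2}$, its remaining within-cluster part $y_w\in\mathbb R^{n/2}$, and its between-cluster part $y_b\in\mathbb R^n$. The ML estimate of $\varrho=\theta_2/\theta_1\ge1$ is $\hat\varrho=\max(1,|y_b|^2/|y_w|^2)$, which tends to $2\varrho$ in probability.

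The lMDL length is the negative logarithm of a mixture over $\sigma^2$ of laws $Q_\eta$ with variance ratio $\hat\varrho$, plus nonnegative terms. It is therefore at least the minimum of $-\log Q_\eta(y)$ over $\sigma^2>0$ and $\tau\in\mathbb R$ at that ratio. The expectation of this minimum exceeds the expected oracle length by
$$\frac n4\,\mathbb E\log\frac{|y_f|^2}{p\theta_1(1+c)}+\frac{3n}4\,\mathbb E\log\frac{|y_w|^2+|y_b|^2/\hat\varrho}{3n\theta_1/2}+\frac n2\,\mathbb E\log\frac{\hat\varrho}\varrho .$$
The three ratios converge in probability to $1$, $2/3$ and $2$. Their logarithms are uniformly integrable, because the normalized chi-squared variables involved have bounded means and bounded inverse means. The sum is thus $(n/4)\log(32/27)+o(n)$, and (2.1) completes the proof. ∎
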